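# Nearly Horizon-Free Planning via Multiple Soft Abstractions in Sparse MDPs with Undoable Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Decision Processes (MDPs) with a long horizon $H$ are slow to solve, because value information crosses one transition per update. Reward shaping from a hierarchy of abstractions is meant to remove this cost. We prove that it can, for known finite discounted MDPs in which every action has at most $\Gamma$ outcomes and can be undone in $\kappa$ expected steps. From the dynamics alone, we build $O(\log H)$ soft abstractions in nearly linear time. For any costs in $[0,1]$ and any given start distribution, $\tilde O(\Gamma(1+\kappa)/\varepsilon)$ sweeps of shaping then yield a policy within $\varepsilon H$ of optimal. A sweep has nearly linear work and logarithmic parallel depth, so $H$ enters only through logarithms. Irreversible actions are allowed if they are marked in advance, at a price linear in how often the reference policy uses them. In their absence, a slower sequential algorithm finds a potential whose greedy policy is near-optimal from every state. Finally, we give lower bounds on the conditioning of linear representations of the potential. Already in a corridor, polylogarithmic conditioning requires $\Omega(\log H/\log\log H)$ active features at some state, and hard partitions attain it only with $\tilde\Omega(H)$ layers.

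## 1 Introduction

In goal-oriented Reinforcement Learning (RL), the consequences of a decision may appear only many steps later. Value iteration and temporal-difference methods carry this information backwards one transition at a time. Even with a known model, a maze whose routes have length $H$ needs about $H$ synchronous passes.

Hierarchical RL proposes to move information through coarser descriptions of the domain. Cipollone et al. (2023) solve a hierarchy of abstract MDPs and use the value function of each layer as a shaping potential for the layer below. They prove convergence in the limit and observe large gains in navigation tasks. They also bound the loss of the shaped policy, in terms of how similar that policy is to an optimal one. Their analysis does not say whether a useful hierarchy exists, how many layers it needs, or how much work it saves.

In this paper, we answer these questions for planning, in a class of MDPs that contains their room domains. The relevant property is that *an action can be undone quickly on average*. We require neither detailed balance nor nearly deterministic transitions. Rare, severe accidents are allowed: a fall that has probability $1/H$ and takes $H$ steps to recover from adds at most one to the expected undo time.

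The method differs from the original scheme in two ways. Our abstractions are *soft*, so potentials do not jump at frontiers. Also, all layers are updated together and their potentials are added. Each abstract state reacts to the imbalance between the flow entering and leaving it, and the ground flow reacts to the shaped costs. This is the preconditioning idea that Sherman (2017a) introduced for undirected flows, which we extend to stochastic, discounted control.

Let $m$ be the number of possible transitions, $\Gamma$ the maximum number of outcomes of an action, and $\kappa$ the expected undo time. Our contributions are:

(i) a task-independent hierarchy with which a known MDP is solved to error $\varepsilon H$, from a given start distribution, in $\tilde O(\Gamma(1+\kappa)/\varepsilon)$ parallel sweeps, with an extension to marked irreversible actions (Theorem 1);

(ii) a sequential $\tilde O(m\Gamma^2(1+\kappa)^2/\varepsilon)$-time construction of a potential with Bellman residual $\varepsilon$ at every state (Theorem 2);

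(iii) lower bounds on the conditioning of linear representations, which show that many layers and soft frontiers are both needed, and that the dependence on $\kappa$ is optimal when the agent can wait (Theorem 3);

(iv) a generative-model learner with horizon-free sample size and nearly horizon-free running time, when every possible transition can be both reproduced and reversed quickly (Corollary 1).

For a noisy maze and fixed $\varepsilon$, the total time is nearly linear, whatever the layout and the costs.

## 2 Preliminaries

**Notation.** Running times count arithmetic operations. $\tilde O$ hides factors polylogarithmic in $m$, $H$ and $1/\varepsilon$, where $\varepsilon\in(0,1]$. A *sweep* is a computation with $\tilde O(m)$ work and $O(\log m)$ parallel depth.

**Markov Decision Processes.** An MDP $\langle S,A,P,c,\gamma\rangle$ has $n$ states, horizon $H=1/(1-\gamma)$, and $m$ triples with $P(s'|s,a)>0$. Each action has at most $\Gamma$ outcomes. A *task* is a cost function $c:S\times A\to[0,1]$; rewards are covered by $c=1-r$. We write $V^\pi$ and $V^*$ for expected discounted costs, and $T$ for the Bellman optimality operator.

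Given a start distribution $p$, let $z_0=(1-\gamma)p$. The normalized cost of a policy is $J(\pi)=z_0\cdot V^\pi\in[0,1]$, and $J^*$ is its minimum.

A goal task charges one for every action, except for a free *wait* action, which leaves the state unchanged, at the goal states. Off the goal, the values of Cipollone et al. (2023) then equal $(1-V^*/H)/\gamma$.

**Reward Shaping.** For a potential $\Phi:S\to\mathbb R$, define
$$(D\Phi)(s,a)=\Phi(s)-\gamma\sum_{s'}P(s'|s,a)\Phi(s').$$
The expected shaped cost is $c-D\Phi$ (Ng, Harada and Russell 1999). A *flow* is a vector $\mu\ge0$ on state-action pairs. The normalized occupancy measure $\mu^\pi$ is a flow of mass one, with $D^\top\mu^\pi=z_0$ and $c\cdot\mu^\pi=J(\pi)$.

**Solvers.** We rely on two published algorithms.

**Fact 1** (Jambulapati and Tian 2023, improving Sherman 2017b). Consider a game
$$\min_{x\in\Delta_N}\ \max_{\theta\in[-1,1]^{N'}}\ x^\top G\theta+a\cdot x+b\cdot\theta,$$
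where $\Delta_N$ is the probability simplex and every row of $G$ has $\ell_1$ norm at most $\Lambda$. A pair with duality gap at most $\varepsilon$ can be found in $O(1+\Lambda\log N/\varepsilon)$ iterations. Each uses $O(1)$ sums, coordinatewise operations, and products with $G$, its entrywise absolute value, and their transposes.

**Fact 2** (Cohen et al. 2016, 2018). For a stationary policy $\pi$, the vector $V^\pi$ can be computed to maximum error $\varepsilon$ in time $\tilde O(m)$, with high probability.

## 3 Framework

We attach a weight $w(s,a)\in[1,H]$ to each action. The main case is $w\equiv1$; larger weights mark actions that are hard to reverse. With $\tau_u$ the hitting time of $u$, let
$$d(s,u)=\min\Big\{H,\ \min_\pi\mathbb E_s^\pi\sum_{t<\tau_u}\gamma^t\,w(s_t,a_t)\Big\}.$$

**Definition 1.** The *undo time* is the smallest $\kappa$ such that, for all $s,a$,
$$\sum_{s'}P(s'|s,a)\,d(s',s)\le\kappa\,w(s,a).$$
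The *load* of a policy is $w\cdot\mu^\pi$. We set $K=2(1+\kappa)$.

Every MDP has $\kappa\le H$. The algorithms need only an upper bound on $\kappa$, and never compute $d$. Two examples show the intended range.

- **Mazes.** Take any four-connected grid map. A move reaches the intended neighbour with probability at least $1-\eta>1/2$; otherwise the agent reaches another neighbour or stays. Moving towards a target reduces the distance by at least $1-2\eta$ per step in expectation. So $w\equiv1$ gives $\kappa\le1/(1-2\eta)$ and $\Gamma\le5$, and all loads equal one.
- **Irreversible actions.** Give weight $H$ to a set $I$ of actions, such as passing a one-way door, and weight one to the others. Suppose the others can be undone in $\kappa_0\ge1$ expected steps without using $I$. Then $\kappa\le\kappa_0$. A policy that uses $I$ at most $j$ times in expectation has load at most $1+j$.

The dynamics induce a geometry. For each possible transition with $s'\ne s$, join $s$ and $s'$ by an undirected edge of length $w(s,a)/P(s'|s,a)$. Let $\rho$ be the shortest-path distance. Define $\|V\|_\rho$ as the infimum of the $L>0$ such that
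$$|V(s)-V(t)|\le L\rho(s,t)\quad\text{and}\quad|V(s)|\le LH\qquad\text{for all }s,t.$$

Let $\mathcal V=\{V:|V|\le H,\ DV\le w\}$. This set contains the optimal value function of every task.

**Lemma 1.** (a) Every $V\in\mathcal V$ satisfies $V(s)-V(u)\le2d(s,u)$ and $\|V\|_\rho\le K$. (b) Every $V$ satisfies $|DV|\le2\Gamma w\,\|V\|_\rho$.

The appendix contains all proofs.

### 3.1 Building the Hierarchy

A *soft abstraction* maps each state $s$ to a distribution $\chi(\cdot|s)$ over abstract states (Singh, Jaakkola and Jordan 1995). It is *hard* if these distributions are point masses, that is, if it is a partition.

**Definition 2.** A *hierarchy* consists of soft abstractions $\chi_0,\dots,\chi_\ell$ and ranges $R_0,\dots,R_\ell$. Given a value $\theta_i(x)\in[-1,1]$ for each abstract state, its potential is
$$(\Psi\theta)(s)=\sum_{i=0}^{\ell}R_i\sum_x\chi_i(x|s)\,\theta_i(x).$$

No abstract transition model or action mapping is involved. The lowest layer distinguishes all ground states, so the hierarchy speeds up propagation and does not compress the MDP.

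**Lemma 2.** For any integer $1\le\ell\le\lceil\log_2H\rceil$, a hierarchy with the following properties can be built from $P,w,\gamma$ in expected time $\tilde O(m)$.

(a) Each state has $O(\log^2 (2n))$ active abstract states per layer.

(b) Every $V$ with $\|V\|_\rho\le1$ equals $\Psi\theta$ for some $\theta$ with $\|\theta\|_\infty\le1$.

(c) If $\|\theta\|_\infty\le1$, then $\|\Psi\theta\|_\rho\le\alpha$, where $\alpha=O(\ell\,H^{1/\ell}\log^2(2n))$.

For a vector $z$ on states, let
$$|z|_\Psi=\|\Psi^\top z\|_1=\max_{\|\theta\|_\infty\le1}z\cdot\Psi\theta .$$
If $z$ is the imbalance of a flow, $|z|_\Psi$ adds up the imbalances seen by all abstract states, weighted by their ranges. By (b),
$$|z\cdot V|\le\|V\|_\rho\,|z|_\Psi.\tag{1}$$

## 4 Reward Shaping from All Layers at Once

Fix a load budget $M\ge1$. The ground level chooses a flow $\mu\ge0$ with $w\cdot\mu\le M$. The abstract levels choose $\Phi=3K\Psi\theta$, with $\|\theta\|_\infty\le1$. The former minimizes, and the latter maximize,
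$$F(\mu,\theta)=\mu\cdot(c-D\Phi)+z_0\cdot\Phi.\tag{2}$$

For an occupancy measure, the shaping terms cancel. For a general flow,
$$\max_\theta F(\mu,\theta)=c\cdot\mu+3K\,|z_0-D^\top\mu|_\Psi.\tag{3}$$

The potential can have magnitude $H$. By Lemmas 1 and 2, however, the shaping term $D\Phi$ is only $O(\Gamma K\alpha w)$, and this is what determines the number of iterations.

### 4.1 The Algorithm

An approximate solution of (2) need not be the occupancy measure of any policy. Following it naively could trap the agent at a small gap in the flow. The second stage of Algorithm 1 closes these gaps using the same hierarchy.

> **Algorithm 1**
>
> **Input:** hierarchy $\Psi$, task $c$, start distribution $p$, and $\kappa,M,\varepsilon$.
>
> 1. Solve (2) to duality gap $\varepsilon$, obtaining $(\mu,\theta)$. Set $z\leftarrow z_0-D^\top\mu$.
> 2. Repeat $\lceil\log_2H\rceil$ times, stopping if $z=0$:
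>    - Set $\beta\leftarrow|z|_\Psi$.
>    - Find $\nu\ge0$ and $y\in\mathbb R^S$ with $w\cdot\nu+\|y\|_1\le K\beta$ and $|z-D^\top\nu-y/H|_\Psi\le\beta/2$.
>    - Set $\mu\leftarrow\mu+\nu$ and $z\leftarrow z-D^\top\nu-y/H$.
> 3. Return $\pi(a|s)\propto\mu(s,a)$, choosing arbitrarily where $\mu(s,\cdot)=0$.

Here $\nu$ consists of real corrective actions. The vector $y$ records the imbalance that is left uncorrected and charged in full.

**Theorem 1.** Consider a known MDP with weights $w$, undo time at most $\kappa$, and the hierarchy of Lemma 2. For every task and start distribution, Algorithm 1 can be implemented in
$$\tilde O\big(H^{1/\ell}\,\Gamma\,(1+\kappa)\,M/\varepsilon\big)$$
sweeps. Its output satisfies $J(\pi)\le J(\pi')+\varepsilon$ for every policy $\pi'$ of load at most $M$.

In particular, for $w\equiv1$, $M=1$ and $\ell=\lceil\log_2H\rceil$, it takes $\tilde O(\Gamma(1+\kappa)/\varepsilon)$ sweeps and gives $J(\pi)\le J^*+\varepsilon$. In this case it also yields a vector $W\le V^*$ with $J(\pi)-z_0\cdot W\le\varepsilon$.

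The hierarchy is built sequentially, once for all tasks. From now on, $w\equiv1$ and $\ell=\lceil\log_2H\rceil$.

If only the optimal cost is wanted, the ability to undo actions can be dropped.

**Proposition 1.** Consider any known MDP and task, and a known $\sigma\ge1$ such that $\sum_{s'}P(s'|s,a)\,|V^*(s')-V^*(s)|\le\sigma$ for all $s,a$. Given the hierarchy, $J^*$ can be estimated within $\varepsilon$ in $\tilde O(\Gamma\sigma/\varepsilon)$ sweeps.

### 4.2 A Potential for Every State

Theorem 1 concerns one start distribution, whereas the exploration loss of Cipollone et al. (2023) is a maximum over states. Approximating $V^*$ everywhere is not enough for short episodes, because an error of $\varepsilon H$ can mislead a greedy agent at every step. We therefore control the Bellman residual.

**Theorem 2.** Consider a known MDP with $w\equiv1$ and undo time at most $\kappa$. For every task, a randomized sequential algorithm finds, with high probability and in time $\tilde O(m\Gamma^2(1+\kappa)^2/\varepsilon)$, a potential $\Phi$ with
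$$\|T\Phi-\Phi\|_\infty\le\varepsilon.$$
For any $h\ge1$, take the optimal policy for episodes that time out after $h$ steps with terminal cost $\Phi$, and restart it every $h$ steps. The resulting policy is within $2\varepsilon H$ of optimal from every state.

These episodes correspond to the non-return-invariant shaping of Cipollone et al. (2023). For $h=1$, the policy is simply greedy in the shaped costs.

## 5 Abstraction Quality

We now compare our hierarchy with all other linear representations of the potential, including those that depend on the dynamics.

**Definition 3.** A *dictionary* is a matrix $\Psi$ whose columns $\psi_j$ are features of the state. It is *complete* if the optimal value function of every task equals $\Psi\theta$ for some $\|\theta\|_\infty\le1$. Its *stiffness* is
$$\Lambda(\Psi)=\max_{s,a}\sum_j|D\psi_j(s,a)|.$$

Stiffness is the largest shaping term that the dictionary can emit. It is the parameter that sets the iteration count in Fact 1. By Lemmas 1 and 2, our dictionary $K\Psi$ is complete, with stiffness $\tilde O(\Gamma(1+\kappa))$.

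For an integer $H\ge2$, the *corridor* has states $0,\dots,H$, deterministic moves to adjacent states, wait actions, and $\gamma=1-1/H$. Its undo time is one.

**Theorem 3.** Let $\Psi$ be a complete dictionary.

(a) In every MDP with a wait action at each state, $\Lambda(\Psi)\ge\max\{1,\gamma\kappa\}$.

(b) In the corridor, if the features are weighted indicators of the blocks of $L$ partitions, then $\Lambda(\Psi)\ge H/(4L)$.

(c) In the corridor, if at most $q$ features are nonzero at each state, then $\Lambda(\Psi)\ge H^{1/(2q)}/(33q^2)$.

By (a), for $\gamma\ge1/2$, our hierarchy has optimal stiffness up to a factor $\tilde O(\Gamma)$ on *each* MDP with wait actions. Part (b) shows the price of piecewise constant potentials. By (c), polylogarithmic stiffness needs $q=\Omega(\log H/\log\log H)$, so a bounded number of abstractions with bounded overlap cannot suffice. These bounds concern stiffness, and are not lower bounds for arbitrary algorithms.

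## 6 Learning from Samples

Suppose that the costs are known and that a generative model samples $P(\cdot|s,a)$ on request. A horizon-free sample size cannot detect accidents of probability $1/H$, so we strengthen the assumption.

**Corollary 1.** Let $w\equiv1$, and suppose that $d(s,s')\le\kappa_\infty$ and $d(s',s)\le\kappa_\infty$ for every possible transition $s\to s'$, with a known $\kappa_\infty\ge1$. Draw
$$O\big(\kappa_\infty^2(\Gamma+\log(m/\delta))/\varepsilon^2\big)$$
samples per state-action pair. In additional time $\tilde O(m\Gamma^2\kappa_\infty^2/\varepsilon)\,\log(2/\delta)$, one can compute a deterministic policy that, with probability $1-\delta$, is within $\varepsilon H$ of optimal from every state.

The mazes of Section 3 satisfy this assumption with $\kappa_\infty\le1/(1-2\eta)$. The sample bound is elementary. The contribution is that the computation is also nearly independent of the horizon.

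## 7 Related Work

Coarse-to-fine solution of MDPs goes back to adaptive aggregation (Bertsekas and Castañon 1989) and multigrid methods (Chow and Tsitsiklis 1991). Later forms include multigrid shaping (Grześ and Kudenko 2008) and multiscale compression (Bouvrie and Maggioni 2012). Cipollone, Iocchi and Leonetti (2025) obtain sample guarantees when a realizable abstraction is supplied. Here the hierarchy is constructed.

Value iteration uses $\tilde O(H)$ sweeps, and Goyal and Grand-Clément (2023) prove a lower bound of order $H$ for a class of first-order methods. Other running times are $\tilde O(m+n|A|H^2)$ (Jin et al. 2024) and $\tilde O(n^2|A|+n^{2.5})$ (van den Brand et al. 2021). For deterministic dynamics, Jiang et al. (2025) give $\tilde O(m+n^{1.5})$. These algorithms reach high accuracy and need no undo assumption. None of these bounds is nearly linear on a sparse maze whose horizon is polynomial in $n$.

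Jin and Sidford (2020) treat MDPs as box-simplex games without a hierarchy, with bounds that depend on the horizon or mixing time. The parameter $\kappa_\infty$ is close to the local diameter that Bourel, Maillard and Talebi (2020) use in regret analysis.

Our closest technical sources concern shortest paths and transshipment:

- Preconditioning and repeated correction of residuals are due to Sherman (2017a).
- Becker et al. (2021) treat asymmetric lengths, and remove certified sources in rounds, as we do in Theorem 2.
- Li (2020) and Rozhoň et al. (2022) obtain polylogarithmic depth. Our products of memberships at consecutive scales follow the latter.
- The random clustering follows Miller et al. (2015).
- Rozhoň et al. (2023) turn approximate distances into locally consistent ones across scales. Our analogue uses the shortened-horizon MDPs of Cheng, Kolobov and Swaminathan (2021).

What we add is the link from expected undo time to a metric, the extraction of policies under stochastic and discounted dynamics, the uniform Bellman residual, and the stiffness bounds.

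## 8 Conclusion

When actions have few outcomes and can be undone quickly on average, logarithmically many soft abstractions reduce the dependence of approximate planning on the horizon to logarithmic factors. The abstractions depend only on the dynamics and the discount, and they serve every task.

Our bounds are polynomial in $1/\varepsilon$ and $\Gamma$, and the all-states algorithm is sequential. We have not analysed online exploration with $\varepsilon$-greedy Q-learning, and we report no experiments. Removing the factor $\Gamma$ and parallelizing Theorem 2 remain open.

## Appendix A: Proofs of formal statements

### A.1 Lemma 1 – geometry of values

(a) The function $U=V+H$ lies in $[0,2H]$ and satisfies $DU\le w+1\le2w$. Iterating this inequality along any policy until it hits $u$ gives
$$U(s)\le2\,\mathbb E\sum_{t<\tau_u}\gamma^tw(s_t,a_t)+U(u).$$
Also $U(s)-U(u)\le2H$. Hence $V(s)-V(u)\le2d(s,u)$.

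Fix $s,a$, and let $X=V(s')-V(s)$ with $s'\sim P(\cdot|s,a)$. By Definition 1, $\mathbb EX_+\le2\kappa w$. Moreover,
$$-\mathbb EX=DV(s,a)-(1-\gamma)\,\mathbb EV(s')\le2w,$$
so $\mathbb EX_-\le Kw$. Each outcome therefore satisfies $P(s'|s,a)\,|V(s')-V(s)|\le Kw$. This is the Lipschitz condition on every edge, and hence for $\rho$. Finally, $|V|\le H\le KH$.

(b) Each outcome contributes at most $w\|V\|_\rho$ to $\mathbb E|V(s)-V(s')|$. The remaining term $(1-\gamma)|\mathbb EV(s')|$ is at most $\|V\|_\rho$. ∎

### A.2 Lemma 2 – the hierarchy

Let $B=\max\{2,H^{1/\ell}\}$, so that $H\le B^\ell\le2H$. Let $k=\lceil5\ln(2n)\rceil$. For $i=0,\dots,\ell$, we construct distributions $\phi_i(\cdot|s)$ on $S$ such that:

- (P1) the support of $\phi_i(\cdot|s)$ has at most $k$ elements;
- (P2) each $v$ in that support has $\rho(v,s)\le kB^i$;
- (P3) $\|\phi_i(\cdot|s)-\phi_i(\cdot|t)\|_1\le8k\,\rho(s,t)/B^i$.

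**Construction.** Let $\phi_0(\cdot|s)$ be the point mass at $s$. It satisfies all three properties, because edges have length at least one.

For $i\ge1$, put $r=B^i$ and draw independent exponential variables $\xi_v$ of mean $r$. Define
$$g_v(s)=\xi_v-\rho(v,s),\qquad g(s)=\max_vg_v(s),\qquad f_v(s)=\big(r+g_v(s)-g(s)\big)_+,$$
and let $\phi_i(v|s)\propto f_v(s)$.

For (P1), fix $s$, and assume that its component has more than $k$ states. Condition on the set $I$ of the $k$ indices with largest $g_v(s)$, and on all the other values. Let $Y$ be the largest of those other values. By memorylessness, each $v\in I$ independently has $g_v(s)\ge Y+r$ with probability at least $1/e$. If one does, then $f_v(s)=0$ for all $v\notin I$. So (P1) fails at some state with probability at most $n(1-1/e)^k\le1/4$.

For (P2), note that $g(s)\ge\xi_s\ge0$. Thus $f_v(s)>0$ implies $\rho(v,s)<\xi_v+r$. The probability that some $\xi_v$ exceeds $(k-1)r$ is at most $ne^{1-k}\le1/4$.

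For (P3), each $f_v$ is 2-Lipschitz. Under (P1), at most $2k$ of them are nonzero at $s$ or $t$, so $\|f(s)-f(t)\|_1\le4k\rho(s,t)$. Since $\|f(s)\|_1\ge r$, normalizing multiplies this distance by at most $2/r$.

**Running time.** One run of Dijkstra's algorithm computes $g$. If $t$ lies on a shortest path from $v$ to $s$, then $f_v(t)\ge f_v(s)$. Thus $f_v$ is found by a search from $v$ confined to its support. Under (P1), these searches scan each edge $O(k)$ times in total. We abort and redraw as soon as (P1) or (P2) fails, which takes at most two attempts in expectation per layer.

**Layers.** For $i<\ell$, let
$$\chi_i(v,v'|s)=\phi_i(v|s)\,\phi_{i+1}(v'|s),\qquad R_i=2kB^{i+1}.$$
Let $\chi_\ell=\phi_\ell$ and $R_\ell=H$. Claim (a) follows from (P1).

For (b), take $\theta_i(v,v')=(V(v)-V(v'))/R_i$ on pairs that are active at some state, and $\theta_\ell(v)=V(v)/H$. By (P2), these values lie in $[-1,1]$. Write $V_i(s)=\sum_v\phi_i(v|s)V(v)$. Layer $i<\ell$ contributes $V_i-V_{i+1}$, and layer $\ell$ contributes $V_\ell$. The sum telescopes to $V_0=V$.

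For (c), (P3) gives $\|\chi_i(\cdot|s)-\chi_i(\cdot|t)\|_1\le16k\rho(s,t)/B^i$. Each layer of $\Psi\theta$ is therefore $32k^2B$-Lipschitz. Also $|\Psi\theta|\le\sum_iR_i\le9kH$. So $\alpha=32k^2B(\ell+1)$ suffices. ∎

### A.3 Theorem 1 – number of sweeps

**First stage.** Use $w(s,a)\mu(s,a)/M$, together with one slack coordinate, as the simplex variable in Fact 1. By Lemmas 1(b) and 2(c), row $(s,a)$ of $D\Psi$ has $\ell_1$ norm at most $2\Gamma\alpha\,w(s,a)$. Hence Fact 1 applies with $\Lambda=6MK\Gamma\alpha$. By Lemma 2(a), the matrix has $\tilde O(m)$ nonzero entries. Step 1 thus takes $\tilde O(MK\Gamma\alpha/\varepsilon)$ sweeps.

Let $\mu_1$ be the resulting flow, $z_1=z_0-D^\top\mu_1$ and $\beta_1=|z_1|_\Psi$. If $\pi'$ has load at most $M$, then $\mu^{\pi'}$ is feasible and $F(\mu^{\pi'},\cdot)\equiv J(\pi')$. By (3),
$$c\cdot\mu_1+3K\beta_1\le J(\pi')+\varepsilon.\tag{4}$$

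**Corrections.** For any $z$, linear programming duality, Lemma 1(a) and (1) give
$$\min\{w\cdot\nu+\|y\|_1:\ \nu\ge0,\ D^\top\nu+y/H=z\}=\max_{V\in\mathcal V}z\cdot V\le K|z|_\Psi.$$
With $\beta=|z|_\Psi$, the following game therefore has value zero:
$$\min_{\nu\ge0,\ w\cdot\nu+\|y\|_1\le K\beta}\ \ \max_{\|\theta\|_\infty\le1}\ (z-D^\top\nu-y/H)\cdot\Psi\theta.$$
Split $y$ into positive and negative parts, rescale, and add a slack coordinate. Since $|\Psi\theta|\le\alpha H$, Fact 1 applies with $\Lambda=2K\beta\Gamma\alpha$. Duality gap $\beta/2$ gives the pair required in Step 2, in $\tilde O(K\Gamma\alpha)$ sweeps.

**The policy.** Let $(\nu_j,y_j)$ be the corrections, $\hat\mu=\mu_1+\sum_j\nu_j$, and $\hat z$ the final imbalance. The imbalance halves in each round, so
$$\sum_j\big(w\cdot\nu_j+\|y_j\|_1\big)\le2K\beta_1,\qquad|\hat z|_\Psi\le\beta_1/H.$$
By construction, $z_0=D^\top\hat\mu+\sum_jy_j/H+\hat z$.

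Because $\pi\propto\hat\mu$, the Bellman equation of $\pi$ gives $\hat\mu\cdot DV^\pi=c\cdot\hat\mu$. Also $0\le V^\pi\le H$, which implies $\|V^\pi\|_\rho\le H$. Take the inner product of the expression for $z_0$ with $V^\pi$, and use $c\le w$ and (1):
$$J(\pi)\le c\cdot\hat\mu+\sum_j\|y_j\|_1+H|\hat z|_\Psi\le c\cdot\mu_1+3K\beta_1.\tag{5}$$
Together with (4), this proves the guarantee.

**The certificate.** Let $w\equiv1$ and $M=1$. For the potential $\Phi$ of Step 1, put
$$t=\min\{0,\ \min_{s,a}(c-D\Phi)(s,a)\},\qquad W=\Phi+tH.$$
Then $DW\le c$, so $W\le V^*$. Moreover, $z_0\cdot W=\min_\mu F(\mu,\theta)$. The duality gap, (3) and (5) give $J(\pi)\le z_0\cdot W+\varepsilon$. ∎

### A.4 Proposition 1 – value estimation

The hypothesis implies $\|V^*\|_\rho\le\sigma$. Consider (2) with $M=1$ and with $\sigma$ in place of $3K$. An optimal occupancy measure guarantees payoff $J^*$ for the minimizer.

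By Lemma 2(b), the maximizer can choose $\Phi=V^*$. Since $DV^*\le c$, this guarantees at least $J^*$. So the game has value $J^*$, and Fact 1 applies with $\Lambda=2\sigma\Gamma\alpha$. ∎

### A.5 Theorem 2 – uniform Bellman residual

**Step 1: uniform approximation of values.** We first compute $V^*$ to maximum error $\varepsilon'H$, in time $\tilde O(m\Gamma K/\varepsilon')$.

Start with $X=S$. Apply Theorem 1 with accuracy $\varepsilon'/8$ and $p$ uniform on $X$, obtaining $\pi$ and $W$. By Fact 2, compute $U$ with $\|U-V^\pi\|_\infty\le\varepsilon'H/8$. For each $s\in X$ with $U(s)-W(s)\le\varepsilon'H/2$, output $W(s)$ and remove $s$ from $X$. Repeat until $X$ is empty.

The outputs are accurate, because $W\le V^*\le V^\pi$. The nonnegative function $V^\pi-W$ has mean at most $\varepsilon'H/8$ on $X$. It is therefore at most $\varepsilon'H/4$ on at least half of $X$, and all these states are removed. There are $O(\log (2n))$ rounds.

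**Step 2: shortening the horizon.** We use the following observation:
$$\|TZ-Z\|_\infty\le1\ \Longrightarrow\ Z/2\in\mathcal V.\tag{6}$$
Indeed, $\|Z-V^*\|_\infty\le H$ and $DZ\le c+1\le2$. In particular, $|Z|\le2H$ and $\|Z\|_\rho\le2K$.

Choose $\zeta=\Theta(\varepsilon/\log(2H/\varepsilon))$ such that $4\zeta(1+\log_2(H/\zeta))\le\varepsilon$. Let $E_j=H/2^j$. We compute potentials $\Phi_j$ with $\|\Phi_j\|_\rho\le2K$, for which there exist functions $Z_j$ satisfying
$$\|\Phi_j-Z_j\|_\infty\le E_j,\qquad\|TZ_j-Z_j\|_\infty\le4\zeta j.$$
Initially, $\Phi_0=0$ and $Z_0=V^*$.

While $E_j\ge2\zeta$, put $\eta=\zeta/E_j\le1/2$. Let $Z_{j+1}$ be the fixed point of the $(1-\eta)$-contraction
$$Z\mapsto(1-\eta)\,TZ+\eta\,\Phi_j.$$
This map moves $Z_j$ by at most $(1-\eta)4\zeta j+\eta E_j$. Hence $Y=Z_{j+1}-\Phi_j$ satisfies
$$\|Y\|_\infty\le(1-\eta)\,4\zeta j/\eta+2E_j.$$
The fixed-point equation gives $TZ_{j+1}-Z_{j+1}=\eta Y/(1-\eta)$. The norm of this residual is at most $4\zeta j+4\zeta$, as required. There are at most $\log_2(H/\zeta)$ rounds, so all these residuals are at most one.

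The same equation shows that $Y$ is the optimal value function of the MDP with dynamics $P$, discount $(1-\eta)\gamma$, and costs $(1-\eta)(c-D\Phi_j)$. Its horizon is at most $1/\eta$. Its undo time is at most $\kappa$, since lowering the discount cannot increase $d$. By Lemma 1(b), its costs lie in $[-C,C]$, where $C=1+4\Gamma K$.

Rescale these costs to $[0,1]$, build the hierarchy for the new discount, and apply Step 1 with $\varepsilon'=\zeta/(4C)$. This gives $\hat Y$ with
$$\|\hat Y-Y\|_\infty\le2C\varepsilon'/\eta=E_j/2,$$
in time $\tilde O(m\Gamma^2K^2/\varepsilon)$.

Let $\Phi_{j+1}$ be the function
$$s\mapsto\min_t\big\{\Phi_j(t)+\hat Y(t)+2K\rho(s,t)\big\},$$
clipped to $[-2H,2H]$. One run of Dijkstra's algorithm computes it, and $\|\Phi_{j+1}\|_\rho\le2K$. The operation applied here to $\Phi_j+\hat Y$ is nonexpansive in the maximum norm. By (6), it fixes $Z_{j+1}$. Hence $\|\Phi_{j+1}-Z_{j+1}\|_\infty\le E_{j+1}$.

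At termination, $E_j<2\zeta$, so
$$\|T\Phi_j-\Phi_j\|_\infty\le4\zeta j+2E_j\le\varepsilon.$$

**Step 3: episodes.** The residual bound gives $\|V^*-\Phi\|_\infty\le\varepsilon H$ and $\|T^h\Phi-\Phi\|_\infty\le\varepsilon H(1-\gamma^h)$. The evaluation operator of the $h$-step policy is a $\gamma^h$-contraction that maps $\Phi$ to $T^h\Phi$. Its fixed point is therefore within $\varepsilon H$ of $\Phi$, and within $2\varepsilon H$ of $V^*$. ∎

### A.6 Theorem 3 – stiffness

Write $\Lambda=\Lambda(\Psi)$. Completeness implies $|DV^*|\le\Lambda$ for every task.

(a) The task $c\equiv1$ has $DV^*=1$. The goal task for $u$ has $V^*=d(\cdot,u)$, and so
$$DV^*(u,a)=-\gamma\sum_{s'}P(s'|u,a)\,d(s',u).$$
Maximize the absolute value over $u$ and $a$.

(b) For goal $0$, we have $V^*(H)-V^*(0)=H(1-\gamma^H)\ge H/2$. At most $2L$ features differ between these two states, so one of them has weight at least $H/(4L)$ in absolute value. Its block is a nonempty proper subset of the corridor. For a move that leaves this block, $|D\psi_j|$ equals that weight.

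(c) Let $n=H+1$. Call $\max_s|\psi(s)|$ the *height* of a feature. The wait actions show that heights are at most $\Lambda H$. The moves then show that each feature is $2\Lambda$-Lipschitz. A feature of height $a$ is therefore nonzero on at least $a/(2\Lambda)$ states.

Every $\frac12$-Lipschitz function $V:S\to[0,H/2]$ is an optimal value function. Indeed, $DV\le1$, so we can charge $(1-\gamma)V(s)$ for waiting and one for moving.

Fix an integer $1\le r\le H$. Call a feature *tall* if its height is at least $4\Lambda qr$, *short* if its height is at most $r/(8q)$, and *medium* otherwise. There are at most $qn$ nonzero entries in total, so at most $n/(2r)$ features are tall.

We claim that medium features are nonzero on at least $n/2$ states. Suppose not. Among the states where all medium features vanish, choose a set $Y$ with pairwise distances at least $r$ and $|Y|>n/(2r)$. There is a nonzero vector $y$, supported on $Y$, that is orthogonal to all tall features. Define
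$$V_\pm(s)=\tfrac12\max_{t:\ \pm y(t)>0}\big(r-|s-t|\big)_+,$$
where an empty maximum is zero. Both functions are optimal value functions, and
$$y\cdot(V_+-V_-)=\tfrac r2\|y\|_1.$$

Now expand $V_+-V_-$ in the dictionary, with coefficients in $[-2,2]$. Tall and medium features contribute nothing to the inner product with $y$. Short features contribute at most $2q\cdot\frac{r}{8q}\|y\|_1=\frac r4\|y\|_1$. This contradiction proves the claim.

Let $R=\lceil32\Lambda q^2\rceil$, and apply the claim to $r=1,R,R^2,\dots$ up to $H$. The sets of medium features at these scales are disjoint. There are more than $\log H/\log R$ scales, and each accounts for at least $n/2$ nonzero entries. Thus $q>\log H/(2\log R)$, that is, $R>H^{1/(2q)}$. Since $\Lambda\ge1$ by (a), we have $R\le33\Lambda q^2$. ∎

### A.7 Corollary 1 – learning

Let $\xi=\varepsilon/(32\kappa_\infty)$. Apply Hoeffding's inequality to the at most $2^\Gamma$ sets of outcomes of each action. The stated sample size gives $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\xi$ for all $s,a$, with probability $1-\delta/2$. The support of $\hat P$ is contained in that of $P$. Consequently, if $f$ changes by at most $\lambda$ along every possible transition, then
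$$|(\hat P-P)f|\le\xi\lambda.\tag{7}$$

Take $f=d(\cdot,u)$. By the triangle inequality for $d$, (7) applies with $\lambda=\kappa_\infty$. At each $s\ne u$, an optimal action satisfies
$$f(s)=1+\gamma Pf(s,a)\ge\tfrac12+\gamma\hat Pf(s,a).$$
Hence $\hat d\le2d$ in the empirical MDP, and its undo time is at most $2\kappa_\infty$.

Apply Theorem 2 to the empirical MDP with accuracy $\varepsilon/4$. The residual can be checked in linear time, so $O(\log(2/\delta))$ attempts succeed with probability $1-\delta/2$. By (6) and Lemma 1(a),
$$\Phi(s)-\Phi(u)\le4\hat d(s,u)\le8d(s,u).$$
So (7) gives $|(\hat P-P)\Phi|\le\varepsilon/4$.

Let $\pi$ be greedy for $\Phi$ in the empirical MDP. In the true MDP, $\Phi$ has residual at most $\varepsilon/2$ under both $T$ and the evaluation operator of $\pi$. Both $V^*$ and $V^\pi$ are therefore within $\varepsilon H/2$ of $\Phi$. ∎
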